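\documentclass{article}

\usepackage[round]{natbib}
\usepackage{times}
\usepackage[parfill]{parskip}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Lower Bounds for Neural Functional\\Generalized Empirical Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

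\begin{document}
\maketitle

\begin{abstract}
\noindent
Functional generalized empirical likelihood (FGEL) estimates the parameter of a conditional moment restriction by playing against an adversarial instrument function. In its neural version the adversary is a network whose outputs are penalized at a level $\lambda_n\to0$. We show that this estimator is not $\sqrt n$-consistent. For ReLU networks of any fixed architecture with at least three units per layer, and for one hidden layer whose width grows at any speed, we construct a linear instrumental variable model in which the estimator converges no faster than $n^{-1/2}\lambda_n^{-1/4}$. The model is bounded, correctly specified and strongly identified, and its optimal instrument is a network with five units. The result holds for every divergence. For fixed architectures and the usual divergences, we prove an upper bound that matches it up to a factor $\sqrt{\log n}$. If the errors only have finite variance, the lower bound rises to $(n\lambda_n)^{-1/2}$ and holds however depth and width grow.
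\end{abstract}

\section{Introduction}
A conditional moment restriction (CMR) states that a residual has mean zero given an instrument. Many recent estimators enforce it by letting an adversary search for a function of the instrument that correlates with the residual \citep{lewis2018,bennett2019,dikkala2020,bennett2023}. \citet{kremer2022} brought this idea to generalized empirical likelihood (GEL). For an adversary in a reproducing kernel Hilbert space, penalized at level $\lambda_n=n^{-\xi}$ with $0<\xi<1/2$, their results assert $\sqrt n$-consistency and attainment of the efficiency bound of \citet{chamberlain1987}.

They also propose \emph{Neural FGEL}, in which the adversary, or \emph{critic}, is a feed-forward network and the penalty is the empirical mean square of its output. This version performs well in their experiments, and they leave its theory open. One might expect the kernel guarantees to carry over once the network contains the optimal instrument, or at least once its size grows at a suitable speed. We show that both expectations are wrong, and we determine the rate that takes the place of $n^{-1/2}$.

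\paragraph{Our contributions}
First, we prove that with bounded data the error of Neural FGEL can be of order $n^{-1/2}\lambda_n^{-1/4}$. This holds for fixed networks of any depth and for shallow networks of any sequence of widths. Second, we show that under a finite variance assumption the error can be of order $(n\lambda_n)^{-1/2}$, with no condition on the growth of the network. Both bounds hold for a single distribution that does not change with $n$. Third, we prove an upper bound for general CMR. It shows that the exponent in the first result is exact, and that bounding the output of the critic removes the polynomial loss.

The usual concern about a flexible adversary is that it uses too many moments. The main effect here is different and occurs already with three hidden units. Noise can occupy every unit of the critic, so that none is left to detect an error in the parameter.

Section~\ref{sec:background} defines the estimator. Section~\ref{sec:results} states the results and explains the construction, and Section~\ref{sec:related} compares them with earlier work. The proofs are in Appendix~\ref{app:proofs}.

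\section{Learning with Neural Instrument Functions}\label{sec:background}
Let $(X_i,Z_i)_{i=1}^n$ be independent copies of $(X,Z)$. Let $\psi(x;\theta)\in\R^k$ be a moment function, and suppose that $\theta_0$ is the only point of a compact set $\Theta\subset\R^p$ with
\begin{equation}
E[\psi(X;\theta_0)\mid Z]=0\quad\text{a.s.}\label{eq:cmr}
\end{equation}

\paragraph{Networks}
We write $\cN(W_1,\dots,W_L)$ for the functions computed by fully connected ReLU networks with $L$ hidden layers of widths $W_1,\dots,W_L$, an affine output layer, and unrestricted weights and biases. We always assume $W_l\ge3$. The class used at sample size $n$ is $\cN_n$. The architectures and the penalty levels $\lambda_n>0$ are deterministic.

\paragraph{Neural FGEL}
A \emph{GEL function} $\phi$ is concave on an open interval containing zero and equals $-\infty$ outside it. It is twice continuously differentiable near zero, with $\phi'(0)\ne0$ and $\phi''(0)<0$. The estimator of \citet[Section~3.5]{kremer2022}, with its objective multiplied by $n$, is
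\begin{equation}
\hat\theta\in\argmin_{\theta\in\Theta}Q_n(\theta),\qquad
Q_n(\theta)=\sup_{h\in\cN_n}\sum_{i=1}^n\Big[\phi\big(\psi(X_i;\theta)^Th(Z_i)\big)-\frac{\lambda_n}{2}\|h(Z_i)\|^2\Big].\label{eq:fgel}
\end{equation}
If $\psi$ is continuous in $\theta$, then $Q_n$ is finite and lower semicontinuous, so a minimizer exists. Our results hold for every choice of minimizer.

Since $\cN_n$ is closed under scalar multiplication, we may assume $\phi(0)=0$ and $\phi'(0)=1$. This changes $\lambda_n$ only by a constant factor. Continuous updating, exponential tilting and empirical likelihood then correspond to
\begin{equation}
\phi(v)=v-v^2/2,\qquad \phi(v)=1-e^{-v},\qquad \phi(v)=\log(1+v).\label{eq:usual}
\end{equation}

\section{The Convergence Rate of Neural FGEL}\label{sec:results}
\subsection{Lower Bounds}
Our examples are linear instrumental variable models, with $X=(T,Y)$, $\psi(X;\theta)=Y-\theta T$ and $\Theta=[-1/2,1/2]$. Let $D$ be the piecewise linear function that interpolates the values $0,1,-2,1,0$ at $z=-2,-1,0,1,2$ and vanishes outside $[-2,2]$. It is a ReLU network with five units.

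\begin{definition}\label{def:class}
Let $\mathcal P$ be the set of distributions under which $Z\in[-3,3]$ and
\[
T=D(Z)+\eps,\qquad Y=\theta_0T+\eps,\qquad\theta_0=0,
\]
where a)~$E[\eps\mid Z]=0$ and $E[\eps^2]<\infty$; b)~$\Var(\eps\mid Z)>0$ a.s.; c)~$\Var(\eps\mid Z)=1$ whenever $D(Z)\ne0$; and d)~$E[D(Z)^2]\ge1$.
\end{definition}

Estimation in these models is easy. The optimal instrument is $D$, and the estimator $\sum_iD(Z_i)Y_i/\sum_iD(Z_i)T_i$ is asymptotically normal with the efficient variance $1/E[D(Z)^2]\le1$.

\begin{theorem}[Bounded data]\label{th:bounded}
Let $\phi$ be any GEL function and let $\lambda_n\to0$. Assume that one of the following holds:
a)~the networks have one hidden layer, of arbitrary width $W_n$;
b)~the architecture has arbitrary depth and does not depend on $n$; or
c)~the networks have arbitrary depth and some layer has at least $\sqrt n$ units.
Then for every sequence $\delta_n\to0$ with
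\[
\delta_n=o\big(n^{-1/2}\lambda_n^{-1/4}\big)
\]
there is a distribution $P\in\mathcal P$ with $|Y|\le1$ and $|T|\le3$ such that
\begin{equation}
\limsup_{n\to\infty}P\big(|\hat\theta-\theta_0|\ge\delta_n\big)=1.\label{eq:failure}
\end{equation}
In particular, $\hat\theta$ fails to be $\sqrt n$-consistent for some such $P$.
\end{theorem}

\begin{remark}\label{rem:rank}
These distributions satisfy the conditions that \citet[Theorem~3.8]{kremer2022} place on the data and on $\psi$, with one exception. Their rank condition asks that $E[T\mid Z]\ne0$ almost surely, and here it holds with positive probability. Appendix~\ref{app:gluing} gives a perturbation that satisfies this condition as well. There is no conflict with their theorem, which concerns a Hilbert space penalty with a Donsker unit ball.
\end{remark}

In the examples behind Theorem~\ref{th:bounded}, the conditional variance is positive but not bounded away from zero. If the errors may be unbounded, we can avoid this feature and also drop every condition on the growth of the network.

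\begin{theorem}[All architectures]\label{th:all}
Let $\phi$ be any GEL function, let $\lambda_n\to0$, and let the architectures be arbitrary. For every sequence $\delta_n\to0$ with $\delta_n=o((n\lambda_n)^{-1/2})$, there is a distribution $P\in\mathcal P$ with $\Var(\eps\mid Z)\ge1$ for which \eqref{eq:failure} holds. If the architecture is fixed, one can take $1\le\Var(\eps\mid Z)\le2$.
\end{theorem}

Both theorems extend to vector instruments by placing $Z$ on a line.

\subsection{A Matching Upper Bound}
We return to the general restriction \eqref{eq:cmr}. Let $d_n$ be the pseudo-dimension of one output coordinate of $\cN_n$, that is, the VC dimension of the sets $\{(z,y):h(z)\ge y\}$. A ReLU network with $S$ parameters and $L$ layers has $d_n=O(SL\log S)$ \citep{bartlett2019}.

\begin{theorem}[Upper bound]\label{th:upper}
Assume that
a)~$\theta_0$ is the unique solution of \eqref{eq:cmr};
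b)~$\Theta$ is compact and $Z$ lies in a compact subset of a Euclidean space;
c)~$\psi$ is bounded, and continuous in $\theta$;
d)~the coordinates of $\{\psi(\cdot;\theta):\theta\in\Theta\}$ form Donsker classes;
e)~the map $\theta\mapsto E[\psi(X;\theta)\mid Z]\in L^2$ is differentiable at $\theta_0$ with injective derivative; and
f)~$\phi(v)\le C_\phi v^{2/3}$ for all $v\ge0$ and some $C_\phi>0$.
Then for $\lambda_n\le1$,
\[
\|\hat\theta-\theta_0\|=O_p\Big(n^{-1/2}\lambda_n^{-1/4}\sqrt{d_n\log n}\Big).
\]
If the supremum in \eqref{eq:fgel} is restricted to critics with $\max_i\|h(Z_i)\|\le R$ for a constant $R>0$, then the factor $\lambda_n^{-1/4}$ and assumption f) can be dropped.
\end{theorem}

The three functions in \eqref{eq:usual} satisfy f), and the bounded members of $\mathcal P$ satisfy a)--e). The two bounds therefore identify the exponent.

\begin{corollary}[Exact exponent]
Let $\phi$ be one of the functions in \eqref{eq:usual}, and let $\lambda_n=n^{-\xi}$ with $0<\xi<2$. For any fixed architecture, the supremum of the numbers $\beta$ such that $\|\hat\theta-\theta_0\|=O_p(n^{-\beta})$ in every model satisfying a)--e) is
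\[
\frac12-\frac\xi4 .
\]
With one hidden layer, no sequence of widths gives a larger exponent.
\end{corollary}

As $\xi$ approaches $1/2$, the end of the range used for kernels, the rate approaches $n^{-3/8}$.

\subsection{Our Construction}
Consider an instrument value that occurs about $m$ times in the sample. Let the error there equal a constant of order $\sqrt{\lambda_n}$, except for a jump of size one that has probability $\sqrt{\lambda_n}$ and restores the zero mean. We call such a value a \emph{decoy}. If $m$ is small relative to $\lambda_n^{-1/2}$, the sample is unlikely to contain a jump at the decoy. The critic can then gain a multiple of $m$ in \eqref{eq:fgel} by taking a value of order $\lambda_n^{-1/2}$ there.

Detecting an error of size $\delta$ in the parameter gains only a multiple of $n\delta^2$. We make $D$ orthogonal to all affine functions, so detection requires a \emph{knot}, or change of slope, among the informative instrument values. If each knot gains $m$ elsewhere, the critic ignores all errors below $\sqrt{m/n}$. On this range the residuals at the decoys are $(1-\theta)\eps$, and they shrink as $\theta$ increases. The criterion therefore slopes downward, and its minimizer leaves the range.

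The difficulty is that a single unused knot could detect the error. For a fixed deep network, we arrange the decoys along the graph of a network with the largest possible number of knots. Any critic that fits them has no knot left. For a shallow network of growing width, we use so many decoys that some receive jumps. We then show directly that a knot among the informative values can always be moved to a better place. Very wide networks fit signal and decoys together, and then the slope contributed by many decoys is enough.

\section{Related Work}\label{sec:related}
Existing guarantees for neural adversaries rely on stronger control of the critic than an output penalty. \citet{bennett2023} prove efficiency of the neural variational method of moments with a regularizer built from a kernel norm. \citet{dikkala2020} and \citet{liao2020} obtain rates for bounded or norm-constrained critics, and \citet{metzger2022} studies adversarial estimators with network sieves. The efficiency results of \citet{kremer2022,kremer2023} concern Hilbert spaces of instruments. We are not aware of an earlier lower bound on the convergence rate of \eqref{eq:fgel}.

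It is well known that the noise in a criterion with many moments can depend on the parameter and bias the estimator \citep{newey2004,han2006,newey2009}. Our treatment of interpolating critics in Proposition~\ref{prop:wide} is an instance of that mechanism. Propositions~\ref{prop:fixed} and~\ref{prop:shallow} cover networks too small for this bias alone to give the bound. \citet{schennach2007} shows that empirical likelihood can lose $\sqrt n$-consistency when the model is misspecified and the moments are unbounded. Neither is the case in Theorem~\ref{th:bounded}. \citet{hartigan1985} and \citet{fukumizu2003} show that likelihood ratios of mixtures and of fixed networks can diverge on pure noise. Here the gain from noise is polynomial in $1/\lambda_n$, and it slows the estimation of a regular parameter.

We borrow three devices. Hiding a mean in a rare event goes back to \citet{bahadur1956}. Composing folds to create many linear pieces is due to \citet{montufar2014}, and the exact maximum for scalar inputs is due to \citet{serra2018}; we adapt this construction so that one piece is long and flat. Combining a sequence of hard instances into one distribution is a standard way to prove slow rates \citep[e.g.,][]{devroye1982}.

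\section{Conclusion}
The output penalty of Neural FGEL does not give the parametric rate, even when the network contains the optimal instrument. For fixed architectures, bounded data and the usual divergences, the worst-case loss is a factor $\lambda_n^{-1/4}$, up to a logarithm. A bound on the output of the critic removes this factor.

Our lower bounds concern exact solutions of \eqref{eq:fgel}, so they do not cover the implicit regularization of early stopping. They hold along a subsequence of sample sizes, for a distribution that depends on $\phi$ and on the tuning sequences. With bounded data, we have not settled the case of deep networks whose size grows while all widths stay below $\sqrt n$. Theorem~\ref{th:all} covers these networks only with unbounded errors.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Preliminaries}
We write $a_n\ll b_n$ for $a_n=o(b_n)$, abbreviate ``with probability approaching one'' to w.p.a.1, and often drop the index $n$. Fix $v_0\in(0,1]$ such that $\phi$ is twice continuously differentiable with $1/2\le\phi'\le3/2$ on $[-v_0,v_0]$. There is an $a\in(0,1/2]$ with
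\begin{equation}
\phi(v)\le v-a\min(v^2,|v|)\qquad\text{for all }v\in\R.\label{eq:phi}
\end{equation}
Near zero this follows from Taylor's theorem. It extends to all $v$ because $v-\phi(v)$ is convex and vanishes at zero.

A \emph{spline} is a continuous piecewise affine function on $\R$ with finitely many knots. A spline with strictly alternating signs at $j$ points has at least $j-2$ knots between the first and the last of them, since every excursion between two zeros contains a knot.

\begin{lemma}[Networks with scalar input]\label{lem:relu}
Let $\cN=\cN(W_1,\dots,W_L)$ and $N=\prod_l(W_l+1)$.
\begin{enumerate}
\item[a)] Every $h\in\cN$ is a spline with at most $N-1$ knots.
\item[b)] Every spline with at most $W$ knots and a constant piece belongs to $\cN(W)$.
\item[c)] The class $\cN$ takes arbitrary values at any $\max(L,W_1,\dots,W_L)$ points of $[-3,3]$.
\item[d)] For every $r\in(0,3)$, some $h^*\in\cN$ vanishes on $[-r,r]$ and has exactly $N-1$ knots, all in $\{r<|z|<3\}$.
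\end{enumerate}
\end{lemma}
\begin{proof}
a) On an interval where all earlier layers are affine, each unit of layer $l$ creates at most one knot. So this layer multiplies the number of intervals by at most $W_l+1$.

b) Let a spline have knots $t_1<t_2<\cdots$ and slopes $s_0,s_1,\dots$, and put $c_j=s_j-s_{j-1}$. If
\begin{equation}
s_0+\sum_{j\in J}c_j=0\label{eq:slopes}
\end{equation}
for some index set $J$, then the spline equals $\sum_{j\notin J}c_j(z-t_j)_++\sum_{j\in J}c_j(t_j-z)_+$ up to a constant. When $s_j=0$, take $J=\{1,\dots,j\}$.

c) Functions $c_0+\sum_{j\le I}c_j(z-t_j)_+$ interpolate any $I$ points. On $[-3,3]$, one unit can pass on a bounded quantity after adding a large constant. So a layer of width $I$ can compute such a function while the other layers pass on its input or output. Alternatively, $I$ layers of width three can compute it. In each layer one unit passes on $z$, one computes a new term, and one passes on the partial sum.

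d) Fix a small $\alpha>0$. For $l<L$, divide $[0,1]$ into consecutive intervals of lengths $\ell_0,\dots,\ell_{W_l}$, with $\ell_2\ge1-\alpha$ and $\ell_0=\ell_1=2\ell_3$. Let $f_l$ map these intervals affinely onto $[0,1]$, with slopes $s_j=(-1)^j/\ell_j$. Then $s_0-s_1+s_3=0$, which is \eqref{eq:slopes} with $J=\{2,3\}$. Hence $f_l\in\cN(W_l)$.

Let $f_L$ be a spline with exactly $W_L$ knots, all in $(0,1)$, which has nonzero outer slopes and vanishes on a piece of length at least $1-\alpha$. By b), the function $f=f_L\circ\dots\circ f_1$ belongs to $\cN$. The first $L-1$ maps divide $[0,1]$ into $N'=N/(W_L+1)$ intervals, which are mapped affinely onto $[0,1]$ with alternating orientation. So $f$ has $W_L$ knots inside each interval and a knot at each of the $N'-1$ junctions. These are $N-1$ knots, and by a) there are no others. Also, $f$ vanishes on a subinterval of length at least $(1-\alpha)^L$. Rescale the input from $[0,1]$ to $[-3,3]$ and take $\alpha$ small.
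\end{proof}

\subsection{Base Laws and Decoys}
We construct laws of $(Z,U,\eps)$ and set $T=U+\eps$ and $Y=\eps$.

\begin{definition}
A \emph{base law} is a finitely supported law of $(Z,U,\eps)$ such that
a)~$Z$ has at least three atoms, all in $(-3,3)$;
b)~$U$ and $\eps$ are independent given $Z$, with $E[\eps\mid Z]=0$ and $E[\eps^2\mid Z]>0$;
c)~$E[U]=E[UZ]=0$; and
d)~$U=0$ at the largest atom of $Z$.
\end{definition}

In this subsection and the next, we fix a base law $B$, whose set of $Z$-atoms is $\cB$. We also fix positive sequences with
\begin{equation}
\lambda\to0,\qquad w\to0,\qquad nw^2\to\infty.\label{eq:regime}
\end{equation}
All statements are for large $n$, possibly along a subsequence. Constants $c,C>0$ may change from line to line. They may depend on $B$, $\phi$ and the given sequences, but not on $n$ or on the critic.

\paragraph{Decoys}
Put $\kappa=\sqrt{v_0/32}$ and $u^*=\kappa/\sqrt\lambda$. For $\sigma\in[-1,1]$, the intermediate value theorem gives an $s\in(0,4]$ with $s\phi'(s\sigma^2\kappa^2)=(1+w)^2$. Define
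\[
\eta_\sigma=s\sigma\kappa\sqrt\lambda,\qquad g_\sigma(u)=\phi(\eta_\sigma u)-\tfrac12\lambda(1+w)^2u^2 .
\]
Then $|\eta_\sigma|\le4\kappa\sqrt\lambda\le\sqrt\lambda$ and $g_\sigma'(\sigma u^*)=0$. We call $\sigma u^*$ the \emph{target}. The function $g_\sigma(u)+\frac\lambda2(u-\sigma u^*)^2$ is concave and is maximal at the target. Hence, for $u'$ between $u$ and $\sigma u^*$,
\begin{equation}
g_\sigma(u')\ge g_\sigma(u)+\tfrac\lambda2\big[(u-\sigma u^*)^2-(u'-\sigma u^*)^2\big].\label{eq:toward}
\end{equation}
For $|u|\le8u^*$ we have $|\eta_\sigma u|\le v_0$, and therefore
\begin{equation}
|g_\sigma(u)|\le\tfrac32v_0+64\kappa^2\le4\qquad(|u|\le8u^*).\label{eq:safe}
\end{equation}

A \emph{decoy} is a point $z\in(-3,3)\setminus\cB$ with a type $\sigma_z\in[-1,1]$ and a weight $m_z>0$. Let $\cD$ be a finite set of decoys with total weight $o(n)$, and let $q\in(0,1)$. The law $P_n$ puts mass $m_z/n$ on each decoy and draws from $B$ with the remaining probability. At a decoy $z$ we set $U=0$. With probability $1-q$ we set $\eps=\eta_{\sigma_z}$. With probability $q$ there is a \emph{jump} $\eps=\pm\sqrt\lambda/q$, whose sign has mean $-(1-q)\eta_{\sigma_z}/\sqrt\lambda$. Thus, at every decoy,
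\begin{equation}
E[\eps\mid Z]=0,\qquad|\eps|\le\sqrt\lambda/q,\qquad\lambda/q\le E[\eps^2\mid Z]\le2\lambda/q.\label{eq:moments}
\end{equation}
In particular, $P_n$ is again a base law.

We draw $n$ observations from $P_n$ and let $n_z$ be the number with $Z_i=z$. A decoy is \emph{good} if $m_z/2\le n_z\le2m_z$ and none of its observations is a jump.

\begin{lemma}\label{lem:good}
A bounded number of decoys with $m_z\to\infty$ and $m_zq\to0$ are all good w.p.a.1. Among $M\to\infty$ decoys of common weight $m\to\infty$ with $mq\le1/20$, at most $M/5$ fail to be good w.p.a.1.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, $n_z\notin[m_z/2,2m_z]$ has probability at most $4/m_z$. The number of jumps in a group of decoys is binomial with mean $q\sum_z m_z$. This proves the first claim. In the second case, there are at most $M/10$ jumps w.p.a.1 by Chebyshev's inequality. At most $M/10$ counts lie outside their range w.p.a.1 by Markov's inequality.
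\end{proof}

\paragraph{The criterion}
Put $\tau=\theta/(1-\theta)\in[-1/3,1]$, so that $Y-\theta T=(1-\theta)(\eps-\tau U)$. Absorbing the factor $1-\theta=1/(1+\tau)$ into the critic gives
\[
Q_n(\theta)=\bar F(\tau):=\sup_{h\in\cN_n}F(\tau,h),\qquad
F(\tau,h)=\sum_{i=1}^n\Big[\phi\big((\eps_i-\tau U_i)h(Z_i)\big)-\tfrac12\lambda(1+\tau)^2h(Z_i)^2\Big].
\]
Split $F=F_\cB+F_\cD$ according to the location of $Z_i$. A good decoy contributes $n_zg_{\sigma_z}(h(z))$ to $F(w,h)$. Define
\[
H=H(h)=\max_{z\in\cB}|h(z)|,\qquad\cE(h)=\lambda\sum_{z\in\cD}n_zh(z)^2 .
\]

\begin{lemma}\label{lem:base}
There are constants $c,C,h_0>0$ and a function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that, w.p.a.1, the following hold for all $|\tau|\le w$ and all functions $h$.
\begin{enumerate}
\item[a)] $F_\cB(\tau,h)\le CnwH-cn\min(H^2,H)$. In particular $F_\cB(\tau,h)\le Cnw^2$. If $F_\cB(\tau,h)\ge-y$ with $0\le y\le cn/4$, then $nH^2\le C(nw^2+y)$.
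\item[b)] If $H\le h_0$, then $F_\cB(\tau,h)\ge-Cn(w^2+H^2)$ and $\partial_\tau F_\cB(\tau,h)\le CnH$.
\item[c)] If $H\le h_0$ and $h$ agrees with an affine function on $\cB\setminus\{\max\cB\}$, then $\partial_\tau F_\cB(\tau,h)\le CnwH+nH^2\omega(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All sums in this proof run over the observations drawn from $B$. There are at least $n/2$ of them w.p.a.1. Since $nw^2\to\infty$, their relative frequencies on the finite support of $B$ are within $w$ of the true probabilities w.p.a.1. We work on this event and put $v_i=(\eps_i-\tau U_i)h(Z_i)$.

Since $E[\eps\mid Z]=0$, we have $|\sum_iv_i|\le CnwH$. At an atom where $|h|=H$, at least $cn$ observations have $|v_i|\ge cH$. Now \eqref{eq:phi} gives the first inequality in a). Its right side is at most $-cn/2$ when $H>1$ and is quadratic in $H$ otherwise, which gives the other two claims.

Choose $h_0\le1$ so that $H\le h_0$ implies $|v_i|\le v_0$. Then $\phi(v_i)\ge v_i-Cv_i^2$, which gives the first part of b). The penalty increases with $\tau$, so
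\[
\partial_\tau F_\cB(\tau,h)\le\Big|\sum_iU_ih(Z_i)\phi'(v_i)\Big|\le CnH.
\]

For c), expand $\phi'(v)=1+\phi''(0)v+o(|v|)$ in this sum. Properties c) and d) of a base law give $E_B[Uh(Z)]=0$, so $|\sum_iU_ih(Z_i)|\le CnwH$. Since $E_B[U\eps\mid Z]=0$, we also have $|\sum_iU_ih(Z_i)v_i|\le CnwH^2$. The remainder is at most $nH^2\omega(H)$.
\end{proof}

Call $h\in\cN_n$ \emph{near-optimal} if $F(w,h)>\bar F(w)-1$. Let $\cA_n$ be the event that every minimizer of $Q_n$ satisfies $|\hat\theta|\ge w/2$. The next lemma shows that we only need to understand the critic at the single value $\tau=w$.

\begin{lemma}\label{lem:descent}
The event $\cA_n$ occurs if every near-optimal $h$ satisfies $H\le h_0$ and
\[
\sup_{|\tau|\le w}\partial_\tau F_\cB(\tau,h)\le\cE(h)/2-1 .
\]
\end{lemma}
\begin{proof}
Let $h$ be near-optimal. At the decoys $U=0$, so the $\phi$-terms of $F_\cD$ do not depend on $\tau$, and they are finite. Hence $\partial_\tau F_\cD=-(1+\tau)\cE(h)\le-\cE(h)/2$, and $\partial_\tau F\le-1$ on $[-w,w]$. For $\tau\in[-w,w)$ this gives
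\[
\bar F(\tau)\ge F(\tau,h)\ge F(w,h)+w-\tau .
\]
Taking the supremum over near-optimal $h$ yields $\bar F(\tau)\ge\bar F(w)+w-\tau>\bar F(w)$. So every minimizer has $|\tau|\ge w$, and $|\theta|=|\tau|/(1+\tau)\ge w/2$.
\end{proof}

\subsection{Three Sizes of Critic}
In each of the following proofs we work on the events of Lemmas~\ref{lem:good} and~\ref{lem:base}.

\begin{proposition}[Fixed architecture]\label{prop:fixed}
Suppose that $\cN_n$ does not depend on $n$, that $nw^2\ll m\ll n$, and that $mq\to0$. Then there is a fixed finite set of decoys, each of weight $m$, for which $\cA_n$ occurs w.p.a.1.
\end{proposition}
\begin{proof}
Choose $r<3$ with $\cB\subset[-r,r]$. Take $h^*$ from Lemma~\ref{lem:relu}d), scaled so that $|h^*|\le1$ on $[-3,3]$. Choose $\alpha>0$ so that the intervals $[t-\alpha,t+\alpha]$ around its $N-1$ knots $t$ are disjoint and lie in $\{r<|z|<3\}$. Place decoys at all the points $t-\alpha,t,t+\alpha$, with types $\sigma_z=h^*(z)$. They are all good w.p.a.1.

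The critic $u^*h^*$ hits every target and vanishes on $\cB$. Comparing a near-optimal $h$ with it and using \eqref{eq:toward}, we get
\begin{equation}
\frac\lambda2\sum_{z\text{ good}}n_z\big(h(z)-\sigma_zu^*\big)^2\le1+F_\cB(w,h)\le Cnw^2 .\label{eq:fit}
\end{equation}
In particular $F_\cB(w,h)\ge-1$, so $H\le Cw$ by Lemma~\ref{lem:base}a). Since $\lambda u^{*2}=\kappa^2$, it also follows that
\[
\max_{z\in\cD}|h(z)/u^*-h^*(z)|^2\le Cnw^2/m\to0 .
\]
The second differences $h^*(t-\alpha)-2h^*(t)+h^*(t+\alpha)$ are fixed nonzero numbers. So those of $h$ are nonzero too, and $h$ has a knot in each of the $N-1$ intervals. By Lemma~\ref{lem:relu}a) it has no other knot, and it is affine on $[-r,r]$.

Lemma~\ref{lem:base}c) now gives $\partial_\tau F_\cB\le Cnw^2=o(m)$. Some decoy has nonzero type, so $\cE(h)\ge cm$. Lemma~\ref{lem:descent} applies.
\end{proof}

\begin{proposition}[Interpolating critics]\label{prop:wide}
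Take $M\to\infty$ decoys of type $1$ and weight $m\to\infty$, with $mq\le1/20$ and $nw\ll Mm\ll n$. If $\cN_n$ takes arbitrary values at any $2M$ points of $[-3,3]$, then $\cA_n$ occurs w.p.a.1.
\end{proposition}
\begin{proof}
Eventually $|\cB\cup\cD|\le2M$. Given a near-optimal $h$, we can therefore find a critic that vanishes on $\cB$, hits the targets of the good decoys, and agrees with $h$ at the other decoys. Comparing the two gives \eqref{eq:fit}, and hence again $H\le Cw$.

The good decoys carry at least $2Mm/5$ observations. By \eqref{eq:fit} and the triangle inequality,
\[
\cE(h)^{1/2}\ge\kappa(2Mm/5)^{1/2}-C(nw^2)^{1/2},
\]
so $\cE(h)\ge cMm$. Lemma~\ref{lem:base}b) gives $\partial_\tau F_\cB\le Cnw=o(Mm)$. Lemma~\ref{lem:descent} applies.
\end{proof}

\begin{proposition}[Shallow critics of intermediate width]\label{prop:shallow}
Let $\cN_n=\cN(W)$ with $W\to\infty$. Suppose that $nw^2\ll m\ll\lambda^{-1/2}$ and $Wm=O(nw)$, and put $q=1/(20m)$. Then there are decoys of total weight $O(nw)$ for which $\cA_n$ occurs w.p.a.1.
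\end{proposition}
\begin{proof}
Let $b_1<b_2$ be the two largest points of $\cB$, and put $M=2W$. Choose points
\[
b_2<y_1<\dots<y_M=z_0<z_1<\dots<z_6<3,
\]
with $z_0,\dots,z_6$ equally spaced. The \emph{main} decoys $y_j$ have type $(-1)^j$ and weight $m$. The \emph{tail} decoys $z_j$, $1\le j\le6$, have type $(-1)^j$ and weight $m'\rho^j$. Here $nw^2\ll m'\ll m$ and $\rho=\kappa^2/256$. Fitting an isolated main decoy takes three knots. The tail gives a use to any knots that remain.

Since $q\ge\sqrt\lambda$, we have $|\eps|\le1$ at all decoys. W.p.a.1, all tail decoys are good, at most $M/5$ main decoys are not good, and the decoys carry at most $Cnw$ observations in total. Define
\[
\Sigma=\sum_{z\in\cD:\,n_z>0}\frac1{\lambda n_z}\Big(\sum_{i:Z_i=z}\eps_i\Big)^2 .
\]
By \eqref{eq:moments}, $E[\Sigma]\le2(M+6)/q\le CMm$. Fix $K\ge1$ and assume also that $\Sigma\le KMm$, which fails with probability at most $C/K$. We show that these events imply $\cA_n$ for large $n$. As $K$ is arbitrary, this proves the proposition.

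\emph{Step 1: a spare knot gains at least $cm'$.} Let $f$ be a spline with at most $W-1$ knots, a constant leftmost piece, and $F(w,f)>-\infty$. We claim that
\begin{equation}
\bar F(w)\ge F(w,f)+cm'.\label{eq:spare}
\end{equation}
The modifications below leave the leftmost piece constant and end with at most $W$ knots. They belong to $\cN_n$ by Lemma~\ref{lem:relu}b).

Suppose first that $f$ has at most three knots in $(z_0,\infty)$. Then it cannot have the sign of the target at all six tail decoys. So some $j\in\{1,\dots,6\}$ has $|f(z_j)-(-1)^ju^*|\ge u^*$, and we take the largest such $j$. Add the ramp
\[
\pm u^*(z-z_{j-1})_+/(z_j-z_{j-1}),
\]
with the sign that moves $f(z_j)$ toward its target. By \eqref{eq:toward}, the gain at $z_j$ is at least $m'\rho^j\kappa^2/4$. For $l>j$ we have $|f(z_l)|<2u^*$, and the ramp has size at most $6u^*$. By \eqref{eq:safe}, the total loss at these points is at most
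\[
\sum_{l>j}16m'\rho^l\le32m'\rho^{j+1}=m'\rho^j\kappa^2/8 .
\]
No other observation is affected, so \eqref{eq:spare} holds.

Suppose next that $f$ has at least four knots in $(z_0,\infty)$. Keep $f$ on $(-\infty,z_0]$, set it to zero on $[z_1,\infty)$, and interpolate linearly in between. This leaves at most $W-3$ knots. It costs at most $Cm'$, because $\sup_ug_\sigma(u)\le4$.

Of the $W$ pairs $(y_{2j-1},y_{2j})$, at least $3W/5$ consist of two good decoys. These give at least $6W/5>W+2$ points with alternating types. So there is a good main decoy $y$ with $\sigma_yf(y)\le0$. Add a narrow hat function, with three knots, that moves $f(y)$ to its target and affects no other atom. By \eqref{eq:toward}, it gains at least $m\kappa^2/4$. Since $m'\ll m$, \eqref{eq:spare} follows.

\emph{Step 2: a near-optimal $h$ has no knot to the left of $b_1$.} Suppose that the first knot of $h$ is smaller than $b_1$. Let $t$ be its second knot, with $t=\infty$ if there is none, and put $x=\min\{\max(t,b_2),3\}$. Either $x=b_2$, or $h$ is affine on $[b_1,x]$ and this interval contains $b_2$. In both cases $|h|\le CH$ at $x$ and at every decoy in $(-\infty,x]$.

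Let $F_{\le x}(h)$ be the part of $F(w,h)$ that comes from observations with $Z_i\le x$. Using Lemma~\ref{lem:base}a) on $\cB$ and $\phi(v)\le v$ at the decoys, we obtain
\begin{equation}
F_{\le x}(h)\le CnwH-cn\min(H^2,H).\label{eq:left}
\end{equation}
Choose a constant $C_1$ so large that the right side is at most $-1$ whenever $H\ge C_1w$.

If $H\ge C_1w$, set $h$ to zero on $(-\infty,x]$ and rejoin its graph linearly before the next atom. When $t\le3$, this removes at least two knots and adds at most two. When $t>3$, use the zero function instead. The new critic lies in $\cN_n$ and gains at least one, which contradicts near-optimality.

If $H<C_1w$, let $f$ equal $h(x)$ on $(-\infty,x]$ and $h$ elsewhere. When $t>3$, let $f$ equal $h(x)$ everywhere. Then $f$ has at most $W-1$ knots, and $|h(x)|\le Cw$. By Lemma~\ref{lem:base}b) and the bound on the number of decoy observations, $F_{\le x}(f)\ge-Cnw^2$. By \eqref{eq:left}, $F_{\le x}(h)\le Cnw^2$. Step~1 therefore gives
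\[
\bar F(w)\ge F(w,h)-Cnw^2+cm'>F(w,h)+1,
\]
which is again a contradiction.

\emph{Step 3: the slope.} Hat functions at $\lfloor W/3\rfloor$ good main decoys show that $\bar F(w)\ge cMm$. Let $h$ be near-optimal. From $\phi(v)\le v$ and the Cauchy--Schwarz inequality,
\[
F_\cD(w,h)\le\sqrt{\Sigma\,\cE(h)}-\cE(h)/2\le\Sigma/2 .
\]
Since $F_\cB(w,h)\le Cnw^2=o(m)$, we have $F_\cD(w,h)\ge cMm$. Hence $\cE(h)\ge cMm/K$.

Also $F(w,h)\ge0$, so $F_\cB(w,h)\ge-KMm$. As $Mm=o(n)$, Lemma~\ref{lem:base}a) gives $nH^2\le CKMm$. Thus $H\to0$ uniformly over near-optimal critics. By Step~2 and Lemma~\ref{lem:base}c),
\[
\partial_\tau F_\cB(\tau,h)\le C\sqrt{nw^2}\sqrt{KMm}+CKMm\,\omega(H)=o(Mm).
\]
Lemma~\ref{lem:descent} applies.
\end{proof}

\subsection{From Decoys to a Single Distribution}\label{app:gluing}
\paragraph{Proof of Theorem~\ref{th:bounded}}
\begin{proof}
Put $w=\max\{2\delta_n,\,n^{-1/2}\min(n,1/\lambda)^{1/8}\}$. Then \eqref{eq:regime} holds, and $\cA_n$ implies $|\hat\theta|\ge\delta_n$. By the assumptions on $\delta_n$, we can choose $m$ with
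\[
nw^2\ll m\ll\min(n,\lambda^{-1/2}).
\]
Let $W$ be the largest width of $\cN_n$. Along a subsequence, one of the following three cases holds. Assumption c) leads to the third, because then $Wm\gg\sqrt n\,nw^2\gg nw$.
\begin{enumerate}
\item The architecture is constant. Apply Proposition~\ref{prop:fixed} with $q=\sqrt\lambda$.
\item There is one hidden layer, $W\to\infty$ and $Wm=O(nw)$. Apply Proposition~\ref{prop:shallow}.
\item $W\to\infty$ and $Wm\gg nw$. Put $M=\lfloor\min\{W/2,\,(n/m)\sqrt{w+m/n}\}\rfloor$. Then $M\to\infty$ and $nw\ll Mm\ll n$. Apply Lemma~\ref{lem:relu}c) and Proposition~\ref{prop:wide} with $q=\sqrt\lambda$.
\end{enumerate}
The subsequence does not depend on the base law. For every base law we thus obtain laws $P_n$ under which $\cA_n$ has probability tending to one. Their decoy mass tends to zero, and $|\eps|\le1$ at the decoys.

Under $B_1$, let $Z$ be uniform on $\{-2,\dots,2\}$, let $U=D(Z)$, and let $\eps$ be an independent symmetric sign. This is a base law. Put $n_0=1$. Given $B_j$, apply the construction to $B=B_j$. Choose $n_j>n_{j-1}$ so large that $B_{j+1}:=P_{n_j}$ satisfies
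\begin{equation}
B_{j+1}^{\otimes n_j}(\cA_{n_j})\ge1-2^{-j},\qquad
B_{j+1}(Z\in\cD)\le\frac{2^{-j-3}}{n_{j-1}},\qquad
E_{B_{j+1}}\big[\eps^2\mathbf 1\{Z\in\cD\}\big]\le2^{-j},\label{eq:glue}
\end{equation}
where $\cD$ is the set of new decoys. The laws $B_j$ converge in total variation to a discrete law $P$, whose distance from $B_{j+1}$ is at most $2^{-j}/n_j$. Hence
\[
P^{\otimes n_j}(\cA_{n_j})\ge1-2^{1-j},
\]
which proves \eqref{eq:failure}.

It remains to check that $P\in\mathcal P$. All decoys can be placed outside $[-2,2]$, so $U=D(Z)$. The conditional law at an atom never changes after the atom is created, so \eqref{eq:moments} and \eqref{eq:glue} give properties a)--c). Finally, the five original atoms keep equal masses with total at least $7/8$. Thus $E[D(Z)^2]\ge\frac65\cdot\frac78>1$.
\end{proof}

\paragraph{Proof of Remark~\ref{rem:rank}}
\begin{proof}
After each step of the recursion, choose a function $\chi$ on the current atoms with $0<|\chi|\le1$ and $E[\chi(Z)]=E[\chi(Z)Z]=0$. It exists because, on three or more atoms, no indicator of a single atom is affine. With a small probability, replace $U$ by a random sign with conditional mean $\chi(Z)$, drawn independently of $\eps$ given $Z$. This makes $E[U\mid Z]$ nonzero at every current atom.

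Then add a new largest atom of small mass, at which $U=0$ and $\eps$ is a symmetric sign. The result is again a base law. Let these probabilities and masses decrease fast enough. Then the total variation error at step $j$ remains $o(1/n_j)$, and each nonzero value of $E[U\mid Z]$ stays nonzero in the limit.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:all}}
\begin{proof}
Define $w$ as before. Now $nw^2\ll\min(n,1/\lambda)$.

Suppose that the architecture is constant along a subsequence. Apply Proposition~\ref{prop:fixed} with $q=\lambda$ and $nw^2\ll m\ll\min(n,1/\lambda)$. By \eqref{eq:moments}, the conditional variance at the decoys lies in $[1,2]$.

Otherwise $I=\max(L,W_1,\dots,W_L)\to\infty$. Choose $\bar w$ with $w\ll\bar w\ll\min\{1,(n\lambda)^{-1/2}\}$. Let $M\to\infty$ so slowly that $2M\le I$ and $m=n\bar w/M\to\infty$. Apply Lemma~\ref{lem:relu}c) and Proposition~\ref{prop:wide} with $q=\min\{\lambda,1/(20m)\}$. By \eqref{eq:moments}, the conditional variance at the decoys is at least one, and
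\[
E\big[\eps^2\mathbf 1\{Z\in\cD\}\big]\le2\bar w\lambda/q\le2\bar w+40n\lambda\bar w^2\to0 .
\]
In both cases \eqref{eq:glue} can be met, and the same recursion gives $P$.
\end{proof}

\subsection{The Upper Bound}
By \eqref{eq:phi} and assumption f), $\phi$ is bounded above by
\[
\bar\phi(v)=\min\big\{v-a\min(v^2,|v|),\ C_\phi v_+^{2/3}\big\}.
\]
For $v\le C_\phi^3$ the minimum is attained by the first term. It follows that $\bar\phi$ is Lipschitz. Moreover, $|\bar\phi(v)|\le2|v|$.

\begin{lemma}\label{lem:mgf}
Let $V$ have mean zero and $|V|\le R$, and let $0<t\le a/4$. Then $\log E[e^{t\bar\phi(V)}]\le Ct^3R^2$, where $C$ depends only on $\phi$. If $tR\le a/4$, then $E[e^{t\bar\phi(V)}]\le1$, and this remains true without the second term in the definition of $\bar\phi$.
\end{lemma}
\begin{proof}
If $tR\le a/4$, use $e^x\le1+x+x^2$ for $x\le1$, and $V^2\le\max(1,R)\min(V^2,|V|)$. This gives
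\[
E[e^{t\bar\phi(V)}]\le1-ta\,E[\min(V^2,|V|)]+4t^2E[V^2]\le1 .
\]
If $tC_\phi R^{2/3}\ge1$, then $t\bar\phi(V)\le tC_\phi R^{2/3}\le C_\phi^3t^3R^2$.

In the remaining case, $e^{t\bar\phi(v)}-1\le2tC_\phi v^{2/3}$ for $0\le v\le R$. For $-R\le v<0$,
\[
e^{t\bar\phi(v)}-1\le e^{-a|v|/(4R)}-1\le-a|v|/(8R).
\]
Put $\mu=E[V_+]=E[V_-]$. Jensen's inequality and maximization over $\mu\ge0$ give
\[
E[e^{t\bar\phi(V)}]-1\le2tC_\phi\mu^{2/3}-a\mu/(8R)\le Ct^3R^2 .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{th:upper}}
\begin{proof}
After rescaling $\psi$ and $h$, we may assume $\|\psi\|\le1$. We may also assume $\lambda\ge n^{-2}$, since otherwise the first claim follows from the boundedness of $\Theta$.

\emph{The criterion at $\theta_0$.} Condition on $Z_1,\dots,Z_n$ and write $\psi_i=\psi(X_i;\theta_0)$. Take $t=c\sqrt\lambda$, with $c$ so small that $t\le a/4$ and $Ct^2\le\lambda/2$ for the constant of Lemma~\ref{lem:mgf}. For fixed $u_1,\dots,u_n\in\R^k$, that lemma and Markov's inequality give
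\begin{equation}
P\Big(\sum_i\big[\bar\phi(\psi_i^Tu_i)-\tfrac\lambda2\|u_i\|^2\big]\ge x\ \Big|\ Z_1,\dots,Z_n\Big)\le e^{-tx}.\label{eq:tail}
\end{equation}
A critic with a nonnegative objective satisfies $\frac\lambda2\sum_i\|h(Z_i)\|^2\le\sum_i\|h(Z_i)\|$. Hence $\max_i\|h(Z_i)\|\le2\sqrt n/\lambda\le2n^3$.

For all critics obeying this bound, round the coordinates of $h(Z_i)$ down to multiples of $n^{-4}$. This changes the sum in \eqref{eq:tail} by at most a constant. The rounded values of one output coordinate are determined by $O(n^8)$ comparisons with thresholds. By Sauer's lemma, there are at most $\exp(Ckd_n\log n)$ rounded vectors, and the set of these vectors depends only on $Z_1,\dots,Z_n$. A union bound in \eqref{eq:tail} yields
\begin{equation}
Q_n(\theta_0)=O_p\big(\lambda^{-1/2}d_n\log n\big).\label{eq:null}
\end{equation}

\emph{The criterion away from $\theta_0$.} Consider the critics $f(z)=(\alpha^Tz+\beta)_+e_l$, where $e_l$ is a coordinate vector of $\R^k$. They and their multiples belong to every $\cN_n$. Their span is dense in the continuous functions on any compact set \citep{leshno1993}, and hence in $L^2$. Put $\mu_f(\theta)=E[\psi(X;\theta)^Tf(Z)]$.

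By e), finitely many such $f$ have gradients $\nabla\mu_f(\theta_0)$ that span $\R^p$. By a), every $\theta\ne\theta_0$ has some $f$ with $\mu_f(\theta)\ne0$. Continuity and compactness then give a finite set $\mathcal F$ with
\[
\max_{f\in\mathcal F}|\mu_f(\theta)|\ge c\|\theta-\theta_0\|\qquad\text{for all }\theta\in\Theta .
\]
A bounded Donsker class remains Donsker after multiplication by a fixed bounded function \citep[Section~2.10]{vdv1996}. So the empirical versions $\hat\mu_f$ satisfy $\sup_\theta|\hat\mu_f(\theta)-\mu_f(\theta)|=O_p(n^{-1/2})$.

For small $|s|$, the critic $sf$ has objective at least $n(s\hat\mu_f(\theta)-Cs^2)$. Since $\hat\mu_f$ is bounded, we may take $s$ to be a small constant multiple of $\hat\mu_f(\theta)$. This gives $Q_n(\theta)\ge cn\hat\mu_f(\theta)^2$. As $Q_n(\hat\theta)\le Q_n(\theta_0)$, we conclude that
\[
\|\hat\theta-\theta_0\|\le C\sqrt{Q_n(\theta_0)/n}+O_p(n^{-1/2}).
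\]
Together with \eqref{eq:null}, this proves the first claim.

If the outputs are bounded by $R$, the rounded vectors have norm at most $R+1$ for large $n$. The last part of Lemma~\ref{lem:mgf} gives \eqref{eq:tail} with $t=a/(4R+4)$, for every $\lambda\le1$ and without f). Then $Q_n(\theta_0)=O_p(d_n\log n)$. The critics $sf$ remain admissible for small $|s|$, so the rest of the argument is unchanged.
\end{proof}

\end{document}
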